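# Optimal Bandit Data-Driven Optimization with Convex Unmodeled Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit data-driven optimization, the cost of an intervention has a modeled part, which machine learning predicts from features, and an unmodeled part, which is seen only through bandit feedback. Existing guarantees require the unmodeled part to be linear. We treat arbitrary convex unmodeled objectives. For every convex feasible region in $\mathbb R^d$ and every feature distribution, we determine the minimax regret over $T$ rounds up to a factor $\mathrm{poly}(d,\log T)$ and the error of the predictor. It equals a quantity that we call the segmentation cost. We propose SCOPE, a polynomial-time algorithm that attains this regret without knowing the distribution. SCOPE uses the predictor and a feature-free bandit algorithm as black boxes. When the mean labels fill $k$ dimensions, the minimax regret has order $T^{(k+2)/(k+4)}$. This improves the $T^{(k+1)/(k+2)}$ bound from contextual convex bandits. It also shows that the combined problem is strictly harder than its two parts, each of which admits $\sqrt T$ regret.

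## 1 Introduction

An organization that deploys machine learning (ML) typically predicts an outcome and then optimizes an intervention against the prediction. The objective it writes down is rarely complete. Shi et al. (2022) introduced *bandit data-driven optimization* to account for this. An intervention $w$ costs $c^\dagger w+q(w)$, where the label $c$ can be predicted from features and $q$ collects everything that the modeler missed. (The superscript $\dagger$ denotes transpose.) For their algorithm PROOF, the regret is at most the prediction error plus the regret of a feature-free bandit for $q$, up to constants.

That analysis assumes $q$ is linear. This is a strong assumption about the one part of the problem that nobody has modeled, and it rules out fatigue, congestion and other effects with increasing marginal cost. Convex $q$ is the natural next class, because convex bandits without features also have regret $\mathrm{poly}(d)\sqrt T$. Does the decomposition survive? If it does not, what does an unmodeled objective cost?

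We answer both questions. First, we define the *segmentation cost* of a population and show that no algorithm can beat it, for any convex feasible region and any feature distribution, even with perfect predictions. Second, we give one polynomial-time algorithm, Segment, Certify and Optimize with PrEdictions (SCOPE), that attains it for all distributions simultaneously. Both statements hold up to factors polynomial in $d$ and $\log T$. Third, we evaluate the segmentation cost. It has order $T^{(k+2)/(k+4)}$ for $k$-dimensional mean labels, so the decomposition already fails for one feature and a scalar intervention, where the regret has order $T^{3/5}$.

SCOPE needs no convexity of its own. It works for every class of unmodeled objectives that is learnable at rate $\sqrt T$ without features, including classes on discrete action sets. Convex objectives are therefore the hardest of all such classes.

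## 2 Related Work

Several lines of work address parts of this problem. Table 1 summarizes the closest guarantees.

Predict-then-optimize methods (Elmachtoub and Grigas, 2022) take the objective as known. Shi et al. (2022) add an unknown linear term. Convex bandit algorithms (Agarwal et al., 2013; Fokkema et al., 2024) handle an unknown convex cost but compete with a single action, whereas our benchmark responds to the features.

Contextual bandit algorithms for continuous actions partition the contexts in a metric that is given in advance (Slivkins, 2014). The closest result is by Akhavan et al. (2024). For convex losses that are Lipschitz in a $k$-dimensional context, they obtain regret $\tilde O(T^{(k+1)/(k+2)})$, which is optimal over that larger class. Chen and Gallego (2021) obtain the exponent $(k+2)/(k+4)$ for a scalar action when the objective is locally quadratic around its optimum. We assume no curvature, and our metric depends on $q$ and must be learned. Hanna et al. (2023) reduce contextual to feature-free bandits when all costs are linear.

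General information-theoretic bounds (Foster et al., 2021) and the entropy of convex functions (Bronshtein, 1976) point to the exponent $(d+2)/(d+4)$, which corresponds to the rate of convex regression (Han and Wellner, 2016). That route does not adapt to the feature distribution or give a polynomial-time algorithm.

Our proofs borrow several ideas. The local norms are functional versions of Macbeath regions and the Hilbert metric (see Abdelkader and Mount, 2018). The smoothing is that of the entropic barrier (Bubeck and Eldan, 2015). The rule for opening jobs comes from online facility location (Meyerson, 2001). The lower bound uses ball growing (Awerbuch, 1985) and a hypercube argument as in Rigollet and Zeevi (2010). The covering argument for Theorem 5 goes back to Minty (1962) and Dudley (1974).

| | PROOF | Akhavan et al. | SCOPE |
|---|---|---|---|
| Unmodeled objective | Linear | Convex | Convex |
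| Regret with known $k$-dimensional mean labels | $T^{1/2}$ | $T^{(k+1)/(k+2)}$ | $T^{(k+2)/(k+4)}$ |
| Shown optimal for every distribution | No | No | Yes |

*Table 1: Guarantees for our problem, up to logarithms and polynomial factors in the dimensions.*

## 3 Bandit Data-Driven Optimization

Procedure 1 gives the setup. As in PROOF, a cost is observed for each individual, so we count each individual as one round.

> **Procedure 1: Bandit data-driven optimization**
>
> Receive an initial dataset. For $t=1,\dots,T$:
>
> 1. Observe features $x_t$. Any ML model trained on the available data gives a prediction $\hat c_t$.
> 2. Choose an intervention $w_t\in W$.
> 3. Observe a label $c_t$. Its law depends only on $x_t$, and its mean is $\bar c_t=f(x_t)$.
> 4. Observe the cost $u_t=c_t^\dagger w_t+q(w_t)+\eta_t$, with independent noise $\eta_t\sim N(0,1)$.

Subtracting $c_t^\dagger w_t$ from the cost reveals $q(w_t)+\eta_t$.

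The set $W\subset\mathbb R^d$ is compact, and its convex hull $K$ has nonempty interior. We measure cost vectors in the norm
$$\|v\|_W=\max_{w,w'\in W}v^\dagger(w-w'),$$
whose unit ball we denote by $\mathcal C$. We assume that $\bar c_t,\hat c_t\in\mathcal C$ and that $q:W\to[-2,2]$ is continuous. Projecting a prediction onto $\mathcal C$ at most doubles its error. Let $\mathcal Q$ be the class of continuous convex functions from $K$ to $[-2,2]$. Throughout, $T\ge2$ and $\ell=\lceil\log_2(4dT)\rceil$. The notation $O$ and $\Omega$ hides absolute constants, and $\tilde O$ also hides powers of $\ell$.

The *gap* of an intervention is
$$\Delta_q(c,w)=c^\dagger w+q(w)-\min_{w'}\{c^\dagger w'+q(w')\},$$
where the minimum is over the domain of $q$. It lies in $[0,5]$ for $c\in\mathcal C$, and
$$|\Delta_q(c,w)-\Delta_q(c',w)|\le\|c-c'\|_W.\tag{1}$$
The regret, the prediction error and the population measure are
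$$R_T=\mathbb E\sum_{t}\Delta_q(\bar c_t,w_t),\qquad \mathcal E_T=\mathbb E\sum_t\|\hat c_t-\bar c_t\|_W,\qquad \nu(\cdot)=\sum_t\mathbb P(\bar c_t\in\cdot).$$
The measure $\nu$ has total mass $T$.

### 3.1 Volunteer Fatigue as a Convex Unmodeled Objective

In the food rescue application of Shi et al., a platform notifies volunteers about donations that need transport. Let $w\in[0,1]^d$ give the notification intensities for $d$ groups of volunteers, and let $-c$ measure how responsive the groups are to the current donation. The burden $q(w)$ may be negligible at low intensities and rise sharply beyond unknown thresholds. Different donations call for different intensities. The platform must therefore learn $q$ in many places, and it can explore a place cheaply only when a suitable donation arrives.

## 4 Algorithms and Regret Analysis

We define the quantity that governs the regret, describe the algorithm, and then state the matching lower bound. Appendix A contains the proofs.

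### 4.1 The Segmentation Cost

Imagine dividing the population into segments and serving each segment with one intervention. Learning the intervention for a segment of $n$ individuals costs about $\sqrt n$. Treating its members alike costs the sum of their gaps. The following definition balances the two.

**Definition 1.** A *segmentation* is a measurable map $\pi:\mathcal C\to K$ with finite range. For $q\in\mathcal Q$, let
$$\mathsf S(q,\nu)=\inf_\pi\Big\{\int\Delta_q(c,\pi(c))\,d\nu(c)+\sum_{w\in\pi(\mathcal C)}\sqrt{\nu(\pi^{-1}(w))}\Big\}.$$
The *segmentation cost* is $\mathsf S(\nu)=\sup_{q\in\mathcal Q}\mathsf S(q,\nu)$.

We always have $\mathsf S(\nu)\ge\sqrt T$. The best segmentation depends on both $q$ and $\nu$, and the learner knows neither.

### 4.2 SCOPE: Segment, Certify and Optimize with Predictions

SCOPE accesses $q$ only through a feature-free bandit algorithm, which we call the base learner.

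**Assumption 1.** There is a known $B\ge1$ with the following property. Given a *tilt* $\theta\in2\mathcal C$, a horizon $n\le T$ and observations $q(w_s)+\eta_s$, the base learner chooses $w_1,\dots,w_n\in W$ such that $\sum_s\Delta_q(\theta,w_s)\le B\sqrt n$ with probability at least $1-T^{-2}$.

For a convex loss from a convex body to $[0,1]$, observed with subgaussian noise, Fokkema et al. (2024, Theorem 2) obtain regret $d^{7/4}\sqrt n\,\mathrm{polylog}(n,d,1/\delta)$ with probability $1-\delta$. Their algorithm runs in polynomial time given sampling and membership oracles for the body. After rescaling, Assumption 1 thus holds with $B=\tilde O(d^{7/4})$ whenever $W=K$ and $q\in\mathcal Q$.

To decide which individuals can share an intervention, fix an accuracy $\tau\in(0,1]$ and put $a_{c,\tau}(w)=\Delta_q(c,w)+\tau$. Define a local norm and a metric on $\mathbb R^d$ by
$$\|v\|_{c,\tau}=\max_{w,w'\in W}\frac{v^\dagger(w-w')}{a_{c,\tau}(w)+a_{c,\tau}(w')},\qquad \rho_\tau(c,c')=\max_{w\in W}\Big|\ln\frac{a_{c,\tau}(w)}{a_{c',\tau}(w)}\Big|.$$
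If two individuals are close in $\rho_\tau$, every intervention has a comparable gap for both. Either can then explore on behalf of the other.

The subroutine CERTIFY learns the local norm from the base learner's actions. Its accuracies, or *levels*, are the numbers $\tau\in\{1,\frac12,\frac14,\dots\}$ with $\tau\ge B/\sqrt T$. We may assume that a level exists, since otherwise $R_T\le5T\le5B\sqrt T$. Let $\tau_{\min}$ be the smallest level, and set
$$n_\tau=\lceil B^2/\tau^2\rceil,\qquad L_\tau=5d^2\ell\,n_\tau,\qquad \Gamma=35d^{3/2}\sqrt\ell .$$
Fix $b_1,\dots,b_d\in W-W$ such that every element of $W-W$ is a combination of them with coefficients in $[-2,2]$. Such a barycentric spanner can be found with polynomially many linear optimizations over $W$ (Awerbuch and Kleinberg, 2008). Write $\|v\|_A=\sqrt{v^\dagger Av}$.

> **Algorithm 2: CERTIFY$(z,\tau)$**
>
> 1. Run the base learner with tilt $z$ for $n=n_\tau$ steps. Let $\alpha$ be the empirical distribution of its actions and $\bar w$ their mean. Set $A=4d\tau^2\sum_ib_ib_i^\dagger$.
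> 2. For each of the $2d$ vectors $v=\pm\tau A^{-1/2}e_i$ in turn, start a fresh run with tilt $z+v$ and horizon $n$. After each step, compute $\xi=\frac1n\sum_s(w_s-\bar w)$ over the steps of this run so far. As soon as $-v^\dagger\xi\ge\tau$, abort the run, replace $A$ by $A+\xi\xi^\dagger$, and restart Line 2.
> 3. Once all $2d$ runs end without an abort, return a *cell* $j$ with center $z_j=z$, level $\tau_j=\tau$, distribution $\alpha_j=\alpha$ and norm $\|\cdot\|_j=2\sqrt d\,\|\cdot\|_A/\tau$.

A run with tilt $\theta$ *fails* when its cumulative gap $\sum_s\Delta_q(\theta,w_s)$ exceeds $\tau n_\tau$. At most $T$ runs take a step, so the probability of any failure is at most $1/T$.

**Lemma 1.** *Let $z\in\mathcal C$. As long as no run has failed, the actions of* CERTIFY$(z,\tau)$ *satisfy $\sum_sa_{z,\tau}(w_s)\le5\tau L_\tau$, and a returned cell satisfies*
$$\|v\|_{z,\tau}\le\|v\|_j\le\Gamma\|v\|_{z,\tau}\quad\text{for all }v.$$

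A *job* is an execution of CERTIFY that can be paused between steps. A cell $j$ *covers* $c$ if $\|c-z_j\|_j\le1/16$, and it *reaches* $c$ if $\|c-z_j\|_j\le1/8$.

> **Algorithm 3: SCOPE**
>
> Start with a root cell of level 2 that covers and reaches everything and holds an arbitrary action. For $t=1,\dots,T$:
>
> 1. Get $\hat c_t$. Let $j$ be the oldest cell of smallest level that covers $\hat c_t$, and put $\tau=\tau_j/2$.
> 2. If $\tau_j=\tau_{\min}$, play $w_t\sim\alpha_j$.
> 3. Otherwise, if some unfinished job of level $\tau$ has a parent that reaches $\hat c_t$, execute one step of the oldest such job. If the job finishes, store its cell.
> 4. Otherwise, play $w_t\sim\alpha_j$ and *toss at level $\tau$*: with probability $1/L_\tau$, open the job CERTIFY$(\hat c_t,\tau)$ with parent $j$.

Apart from the two black boxes, a round needs $O(T)$ norm evaluations and at most one matrix square root. The random opening rule charges the cost of each job to the demand that caused it. The margin between covering and reaching prevents nearby individuals from opening duplicate jobs. The next lemma makes both points precise.

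**Lemma 2.** *Let $N_\tau$ be the number of tosses at level $\tau$ before the first failure. Then*
$$R_T\le\mathcal E_T+5+3\tau_{\min}T+36\sum_\tau\tau\,\mathbb EN_\tau.$$
*If a fixed measurable set $I$ has $\rho_\tau$-diameter at most $r_0=1/(48\Gamma)$, then the expected number of these tosses with $\hat c_t\in I$ is at most $L_\tau$.*

It remains to compare such sets with segmentations. We do so by constructing a convex cost under which each intervention is nearly optimal only on a set of small $\rho_\tau$-diameter.

**Theorem 3.** *Under Assumption 1, for any predictor and any feature process, SCOPE has regret*
$$R_T=O\Big(\ell^2\big[(dB+d^5)\,\mathsf S(\nu)+d^5\,\mathcal E_T\big]\Big).$$
*In particular, for convex $W$ and $q\in\mathcal Q$, it runs in polynomial time and has regret $\tilde O\big(d^5(\mathsf S(\nu)+\mathcal E_T)\big)$.*

### 4.3 SCOPE Is Optimal for Every Distribution

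**Theorem 4.** *Let $W$ be any convex body. Let $f$ be arbitrary, and let each $x_t$ be drawn from an arbitrary fixed law, independently of the past. Every algorithm, even one that knows $f$ and these laws, has regret*
$$R_T=\Omega\big(\mathsf S(\nu)/(d^{14}\ell^{10})\big)$$
*for some $q\in\mathcal Q$.*

The theorem covers both i.i.d. features and any fixed sequence of features. With Theorem 3, it shows that the minimax regret for known $f$ equals $\mathsf S(\nu)$ up to a factor $\mathrm{poly}(d,\log T)$. The same holds for unknown $f$ whenever the prediction error is at most of this order.

### 4.4 Explicit Rates

**Theorem 5.**

*(a) Suppose the features lie in a subset $X$ of the Euclidean unit ball of $\mathbb R^m$. Suppose that, for some $H\ge1$ and all $x,x'\in X$ and $h\in\mathbb R^m$,*
$$\|Df(x)h\|_W\le H\|h\|_2,\qquad\|f(x')-f(x)-Df(x)(x'-x)\|_W\le H\|x'-x\|_2^2.$$
*Then $\mathsf S(\nu)=O(H\,T^{(m+2)/(m+4)})$.*

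*(b) If the mean labels lie in a $k$-dimensional subspace, $k\ge1$, then $\mathsf S(\nu)=O(\sqrt k\,T^{(k+2)/(k+4)})$.*

*(c) Let $M,k\ge1$. If every $\|\cdot\|_W$-ball of any radius $h$ has $\nu$-mass at most $T(Mh)^k$, then $\mathsf S(\nu)=\Omega\big(T^{(k+2)/(k+4)}/(dM)^2\big)$.*

The uniform distribution on a $k$-dimensional central section of $\mathcal C$ satisfies (c) with $M=2$. The exponent is therefore exact, and SCOPE attains it without knowing $k$, $m$ or $H$.

In the linear label model of Shi et al., least squares has prediction error of order $\sqrt T$, so learning the convex objective dominates the regret. For twice differentiable $f$, the bound in (a) matches the optimal rate for estimating $f$ itself (Stone, 1982). At the other extreme, if the mean labels are uniform on $\mathcal C$, the minimax regret is at least $T/\mathrm{poly}(d)$ for all $T\le2^d$.

### 4.5 When Interventions Shift the Labels

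Let $W$ be convex, with default intervention $0\in W$. Suppose now that
$$c_t=f(x_t)+g(w_t)+\epsilon_t,$$
where $g$ is unknown and $g(0)=0$. The $\epsilon_t$ are independent centered Gaussian vectors with $\mathrm{Var}(\epsilon_t^\dagger w)\le1$ on $W$. With $\bar c_t=f(x_t)$, the expected cost is $\bar c_t^\dagger w+Q(w)$, where $Q(w)=g(w)^\dagger w+q(w)$. Regret is now measured by $\Delta_Q$.

Data collected under the default intervention can be used to estimate $f$. There is no need to estimate $g$.

**Theorem 6.** *Suppose that $Q\in\mathcal Q$, that the feature sequence is generated independently of the learner and the noise, and that a fixed predictor satisfies $\|\hat f(x)-f(x)\|_W\le\zeta$ for all $x$, with $\zeta$ known. Then a variant of SCOPE has regret $\tilde O\big(d^5(\mathsf S(\nu)+\zeta T)\big)$.*

## 5 Conclusion

The price of a convex unmodeled objective is the cost of segmenting the population, and one modular algorithm pays no more than this price on any population, up to polynomial factors. We have not optimized those factors, and we have not evaluated SCOPE empirically. Matching lower bounds for discrete action sets remain open. So does the case in which only the total cost of a batch of individuals is observed.

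## Appendix A: Proofs Omitted from the Main Text

### A.1 Local Geometry

Fix $q$ and $\tau\in(0,1]$. We drop these subscripts when they are clear.

**Lemma 7.**

*(a) With $\rho=\rho(c,c')$, we have $\|v\|_{c'}\le e^\rho\|v\|_c$. If $\rho\le1$, then $\|c'-c\|_c\le2\rho$.*

*(b) If $\|c'-c\|_c\le1/8$, then $\frac12a_c\le a_{c'}\le\frac32a_c$ and $\rho(c,c')\le8\|c'-c\|_c$.*

*(c) We have $\rho(c,c')\le\|c-c'\|_W/\tau$. For $c\in\mathcal C$, we have $\|v\|_W\le12\|v\|_c$.*

*(d) Both $\|v\|_{c,\tau}$ and $\rho_\tau(c,c')$ are nonincreasing in $\tau$.*

*Proof.* The first claim in (a) is immediate. For the second,
$$(c'-c)^\dagger(w-w')=(a_{c'}-a_c)(w)-(a_{c'}-a_c)(w')\le(e^\rho-1)\big(a_c(w)+a_c(w')\big).$$

For (b), put $N=\|c'-c\|_c$ and let $w^*$ be optimal for $c$. Then $|(c'-c)^\dagger(w-w^*)|\le2Na_c(w)$. Hence $b(w)=a_c(w)+(c'-c)^\dagger(w-w^*)$ has its minimum in $[(1-2N)\tau,\tau]$. Since $a_{c'}=b+\tau-\min b$, we get $|a_{c'}-a_c|\le4Na_c$, which gives (b).

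Part (c) follows from (1), from $a_c\ge\tau$, and from $a_c\le6$ for $c\in\mathcal C$. Part (d) follows from the definitions. ∎

Let $\bar q$ be the convex envelope of $q$ on $K$. Replacing $(W,q)$ by $(K,\bar q)$ preserves the optimal values. It also preserves the local norms, because $\bar q\le q$ on $W$ and the inequality $v^\dagger(w-w')\le N(a_c(w)+a_c(w'))$ passes to convex combinations. Define the smoothed value function
$$\tilde V(c)=-\tau\ln\int_K\exp\big(-(c^\dagger w+\bar q(w))/\tau\big)\,dw.$$

**Lemma 8.** *For all $c,v\in\mathbb R^d$,*
$$\frac{\tau}{16d^2}\|v\|_c^2\le-v^\dagger\nabla^2\tilde V(c)\,v\le32d^2\tau\|v\|_c^2.$$

*Proof.* Let $U=\Delta_{\bar q}(c,\cdot)/\tau$, which is convex with minimum $0$. Let $Y$ have density proportional to $e^{-U}$ on $K$. The middle term equals $\mathrm{Var}(v^\dagger Y)/\tau$.

For the upper bound, contract $K$ toward a minimizer of $U$ by the factor $\lambda=d/(d+1)$. Convexity gives $\int_Ke^{-U}\ge\lambda^d\int_Ke^{-\lambda U}$, so $\mathbb Ee^{U(Y)/(d+1)}\le e$. Since $(1+x)^2\le4e^{x-1}$ for $x\ge0$, we get $\mathbb E(1+U(Y))^2\le4(d+1)^2$. With an independent copy $Y'$,
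$$\mathrm{Var}(v^\dagger Y)=\tfrac12\mathbb E\big(v^\dagger(Y-Y')\big)^2\le2\tau^2\|v\|_c^2\,\mathbb E(1+U(Y))^2\le32d^2\tau^2\|v\|_c^2.$$

For the lower bound, fix $w\in K$ and put $\lambda=1/(d+1+U(w))$. A change of variables and convexity give, for any function $h\ge0$,
$$\mathbb Eh(Y)\ge(1-\lambda)^de^{-\lambda U(w)}\,\mathbb Eh\big((1-\lambda)Y+\lambda w\big)\ge e^{-1}\,\mathbb Eh\big((1-\lambda)Y+\lambda w\big).$$
Take $h(y)=(v^\dagger(y-\mathbb EY))^2$. The last expectation is at least $\lambda^2h(w)$, so
$$|v^\dagger(w-\mathbb EY)|\le4d\,(1+U(w))\sqrt{\mathrm{Var}(v^\dagger Y)}.$$
Adding this inequality for two points gives $\tau\|v\|_c\le4d\sqrt{\mathrm{Var}(v^\dagger Y)}$. ∎

Call $\Phi=\tilde V+\psi$ *admissible* if $\psi$ is smooth and satisfies, everywhere,
$$|\psi|\le\tau/2,\qquad|v^\dagger\nabla^2\psi(c)\,v|\le\tau\|v\|_c^2/(32d^2).$$
By Lemma 8, an admissible function satisfies
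$$\frac{\tau}{32d^2}\|v\|_c^2\le-v^\dagger\nabla^2\Phi(c)\,v\le33d^2\tau\|v\|_c^2.\tag{2}$$
For $w\in K$, define
$$q_\Phi(w)=\max_{\theta\in2\mathcal C}\{\Phi(\theta)-\theta^\dagger w\}-b_0,$$
and let $\theta_\Phi(w)$ be the unique maximizer. The maximum varies by at most $2$ over $K$. We choose the constant $b_0$, the same for all $\Phi$, so that $|q_{\tilde V}|\le1$. Then every $q_\Phi$ belongs to $\mathcal Q$.

**Lemma 9.** *For admissible $\Phi$, $c\in\mathcal C$ and $w\in K$,*
$$\Delta_{q_\Phi}(c,w)=\max_{\theta\in2\mathcal C}\{\Phi(\theta)-\Phi(c)-(\theta-c)^\dagger w\}\ge\frac{\tau}{(96d)^2}\min\{1,\rho(c,\theta_\Phi(w))\}^2.$$

*Proof.* The function $\Phi(\theta)-\min_{w\in K}\theta^\dagger w$ is bounded below on $\mathbb R^d$. By concavity, so is $\theta^\dagger\nabla\Phi(c)-\min_{w\in K}\theta^\dagger w$. The latter is positively homogeneous in $\theta$ and hence nonnegative. Thus $\nabla\Phi(c)\in K$. Now $c^\dagger w+q_\Phi(w)\ge\Phi(c)-b_0$, with equality at $w=\nabla\Phi(c)$. This proves the identity.

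Let $\theta=\theta_\Phi(w)$. Parametrize the line segment from $\theta$ to $c$ by $\|\cdot\|_\theta$-length, and put $N=\min\{\|c-\theta\|_\theta,1/8\}$. The concave function $z\mapsto\Phi(z)-z^\dagger w$ is nonincreasing along it. On the initial part of length $N$, its second derivative is at most $-\tau/(72d^2)$, by (2) and Lemma 7(b). It therefore drops by at least $\tau N^2/(144d^2)$. Finally, Lemma 7(b) gives $N\ge\min\{1,\rho(c,\theta)\}/8$. ∎

### A.2 The Upper Bound

**Proof of Lemma 1.** We extend $\Delta$ and $a_z$ to distributions over actions by averaging. The first run gives $\Delta(z,\alpha)\le\tau$.

Let $A_0$ be the initial matrix. The spanner property and Lemma 7(c) give, for all $y$,
$$\|y\|_W\le\|y\|_{A_0}/\tau\le2d\|y\|_W\le24d\|y\|_z.\tag{3}$$
Each vector $v$ in Line 2 has $\|v\|_A=\tau$, and $A\succeq A_0$. So $\|v\|_W\le1$, and the tilt $z+v$ lies in $2\mathcal C$.

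*Cost of a run.* For every $w$,
$$\Delta(z,w)=\Delta(z,\alpha)+\Delta(z+v,w)-\Delta(z+v,\alpha)-v^\dagger(w-\bar w).$$
Throughout a run, the abort rule ensures $-v^\dagger\xi\le\tau+1/n\le2\tau$. Summing the identity over the run gives $\sum_s\Delta(z,w_s)\le4\tau n$, and hence $\sum_sa_z(w_s)\le5\tau n$. The same bound holds for the first run. It follows that, for all $y$,
$$|y^\dagger\xi|\le\frac{\|y\|_z}{n}\sum_s\big(a_z(w_s)+a_z(\alpha)\big)\le7\tau\|y\|_z.\tag{4}$$

*Number of runs.* At an abort, $\|\xi\|_{A^{-1}}\ge|v^\dagger\xi|/\|v\|_A\ge1$, so $\det A$ at least doubles. Also $|y^\dagger\xi|\le\|y\|_W$, so (3) gives $\|\xi\|^2_{A_0^{-1}}\le\tau^{-2}\le T$. After $J\le T$ aborts we therefore have
$$2^J\le\det A/\det A_0\le(1+T^2)^d,$$
so $J\le2d\ell$. There are at most $1+2d(J+1)\le5d^2\ell$ runs, which proves the cost bound. By (3) and (4),
$$\|y\|_A^2\le(576d^2+98d\ell)\tau^2\|y\|_z^2\le290d^2\ell\,\tau^2\|y\|_z^2.$$
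Thus $\|y\|_j\le\Gamma\|y\|_z$.

*Certificate.* Suppose a run ends without an abort, and let $\beta$ be the empirical distribution of its actions. Then $\beta$ has mean $\bar w+\xi$, and $-v^\dagger\xi<\tau$. For every $w$,
$$-\tau\le\Delta(z+v,w)-\Delta(z+v,\beta)=\Delta(z,w)-\Delta(z,\beta)+v^\dagger(w-\bar w-\xi).$$
Hence $-v^\dagger(w-\bar w)\le\Delta(z,w)+2\tau\le2a_z(w)$. At termination this holds for both signs of $v$, so $\|\tau A^{-1/2}e_i\|_z\le2$ for every $i$. Expanding $y$ in this basis gives $\|y\|_z\le2\sqrt d\,\|y\|_A/\tau=\|y\|_j$. ∎

**Proof of Lemma 2.** By (1), replacing $\bar c_t$ with $\hat c_t$ changes the regret by at most $\mathcal E_T$. Failures contribute at most $5T\cdot T^{-1}=5$. Consider the rounds before the first failure.

If a non-root cell $j$ reaches $c$, Lemmas 1 and 7(b) give
$$\tfrac12a_{z_j,\tau_j}\le a_{c,\tau_j}\le\tfrac32a_{z_j,\tau_j}.\tag{5}$$
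Playing from $\alpha_j$ therefore has expected gap at most $3\tau_j$. This also holds for the root. So Line 2 contributes at most $3\tau_{\min}T$, and the action in a round with a toss at level $\tau$ contributes at most $6\tau$.

Suppose a round executes a step of the job $(z,\tau)$ with parent $p$. This parent has level $2\tau$ and reaches both $z$ and $\hat c_t$. By (5),
$$\Delta(\hat c_t,w_t)\le3a_{z,2\tau}(w_t)\le6a_{z,\tau}(w_t).$$
If $p$ is the root, then $\tau=1$ and the outer inequality holds because gaps are at most $5$. By Lemma 1, each job costs at most $30\tau L_\tau$ in total. The expected number of jobs opened at level $\tau$ before the first failure is $\mathbb EN_\tau/L_\tau$. This proves the regret bound.

Now suppose that the job $(z,\tau)$ has been opened with $z\in I$ and parent $p$. Let $c\in I$. By Lemma 7(a), $\|c-z\|_{z,\tau}\le1/(24\Gamma)$. If $p$ is not the root, Lemma 1, (5) and Lemma 7(d) give
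$$\|c-z\|_p\le\Gamma\|c-z\|_{z_p,2\tau}\le\tfrac32\Gamma\|c-z\|_{z,\tau}\le\tfrac1{16}.$$
Since $p$ covers $z$, it reaches $c$. The root also reaches $c$. So $c$ causes no toss at level $\tau$ while the job is unfinished. Once the job finishes, its cell covers $c$ by Lemma 1, and any toss caused by $c$ has level at most $\tau/2$.

Thus at most one of the tosses in question opens a job. Each does so with conditional probability $1/L_\tau$, so their expected number is at most $L_\tau$. ∎

**Proof of Theorem 3.** Fix a level $\tau$. Let $\tilde q=q_{\tilde V}\in\mathcal Q$ be built from the true $q$ at this level, and put $\varepsilon=\tau r_0^2/(192d)^2$. By Lemma 9, for every $w\in K$ the set
$$I_w=\{c\in\mathcal C:\Delta_{\tilde q}(c,w)\le\varepsilon\}$$
lies within $\rho_\tau$-distance $r_0/2$ of $\theta_{\tilde V}(w)$. Its diameter is therefore at most $r_0$.

Take any segmentation $\pi$. By Lemma 2, the expected number of counted tosses with $\pi(\bar c_t)=w$ and $\hat c_t\in I_w$ is at most
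$$\min\{\nu(\pi^{-1}(w)),L_\tau\}\le\sqrt{L_\tau\,\nu(\pi^{-1}(w))}.$$
Every other toss has $\Delta_{\tilde q}(\hat c_t,\pi(\bar c_t))>\varepsilon$. By Markov's inequality and (1),
$$\tau\,\mathbb EN_\tau\le\tau\sqrt{L_\tau}\sum_w\sqrt{\nu(\pi^{-1}(w))}+\frac\tau\varepsilon\Big(\int\Delta_{\tilde q}(c,\pi(c))\,d\nu+\mathcal E_T\Big).$$
Here $\tau\sqrt{L_\tau}=O(dB\sqrt\ell)$ and $\tau/\varepsilon=O(d^5\ell)$. Take the infimum over $\pi$, use $\mathsf S(\tilde q,\nu)\le\mathsf S(\nu)$, and sum over the at most $\ell$ levels. Since $\tau_{\min}T\le2B\sqrt T\le2B\,\mathsf S(\nu)$, Lemma 2 gives the theorem. ∎

### A.3 The Lower Bound

**Proof of Theorem 4.** Fix $q\in\mathcal Q$. All local norms and metrics below refer to this $q$. We construct a finite subset of $\mathcal Q$ on which every algorithm has average regret $\Omega(\mathsf S(q,\nu)/(d^{14}\ell^{10}))$. Choosing $q$ with $\mathsf S(q,\nu)\ge\mathsf S(\nu)/2$ then proves the theorem.

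*Step 1: Choosing a level.* Let $D_\tau(c,r)$ denote the closed $\rho_\tau$-ball, and put $r=1/(2\ell)$. Call $c\in\mathcal C$ *$\tau$-light* if $\nu(D_\tau(c,r))\le\tau^{-2}$. Let $\tau(c)$ be the largest $\tau\in\{1,\frac12,\dots\}$ for which $c$ is $\tau$-light. Then $\tau(c)>1/(2\sqrt T)$, so this function takes at most $\ell$ values. Put
$$X_\tau=\{c\in\mathcal C:\tau(c)=\tau\},\qquad\Lambda=\int\tau(c)\,d\nu\ge\sqrt T/2.$$
We claim that $\mathsf S(q,\nu)\le8\ell\Lambda$.

For $\tau<1$, take a maximal set $Z_\tau\subset X_\tau$ whose pairwise $\rho_{2\tau}$-distances exceed $1$. It is finite by Lemma 7(c). Fix $z\in Z_\tau$ and let $m_i=\nu(D_{2\tau}(z,ir))$. Since $z$ is not $2\tau$-light, $m_1>1/(4\tau^2)\ge1$. Since every $m_i\le T$, some $1\le i\le\ell$ has $m_{i+1}\le2m_i$.

Let $\tau'$ be the largest power of two that is at most $m_{i+1}^{-1/2}$. Then $\tau'\le2\tau$. For $c\in D_{2\tau}(z,ir)\cap\mathcal C$, Lemma 7(d) gives $D_{\tau'}(c,r)\subset D_{2\tau}(z,(i+1)r)$, so $c$ is $\tau'$-light. Consequently,
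$$\int_{D_{2\tau}(z,1/2)}\tau(c)\,d\nu\ge\frac{m_i}{2\sqrt{m_{i+1}}}\ge\frac{\sqrt{m_i}}{2\sqrt2}\ge\frac1{6\tau}.$$
These balls are disjoint for different $z\in Z_\tau$, so $|Z_\tau|\le6\tau\Lambda$.

Assign to each $c\in X_\tau$ an optimal action of a point of $Z_\tau$ within $\rho_{2\tau}$-distance $1$. Its gap is at most $2(e-1)\tau\le4\tau$. Since $\sqrt m\le\tau m+1/\tau$, these segments cost at most $5\tau\nu(X_\tau)+6\Lambda$ in total. Assign a single action to all of $X_1$, at cost at most $5\nu(X_1)+\sqrt T$. Merging segments that have the same action does not increase the cost. Summing over levels proves the claim.

We can therefore fix, for the rest of the proof, a level $\tau$ with
$$\tau\,\nu(X_\tau)\ge\mathsf S(q,\nu)/(8\ell^2).\tag{6}$$

*Step 2: Separated clusters.* Put $\delta=r/(10d\ell)$. By Lemma 7(c) and a volume argument, $\mathcal C$ is covered by $N\le(5/(\delta\tau))^d$ sets of $\rho$-diameter at most $\delta$. Since $5/(\delta\tau)\le200d\ell^2\sqrt T\le2^{5\ell}$, we have $2N\le2^{6d\ell}$.

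Start with $Y=X_\tau$, and repeat the following while $\nu(Y)\ge\nu(X_\tau)/2$. Choose $z\in Y$ with $\nu(Y\cap D(z,\delta))\ge\nu(X_\tau)/(2N)$. Some $1\le i\le6d\ell$ then satisfies
$$\nu\big(Y\cap D(z,(i+1)\delta)\big)\le2\,\nu\big(Y\cap D(z,i\delta)\big).$$
Record the cluster $Y\cap D(z,i\delta)$ with center $z$, and delete $D(z,(i+1)\delta)$ from $Y$.

This produces finitely many clusters $I_j$, with centers $z_j$, such that
$$\rho(I_j,I_{j'})\ge\delta\ \text{ for }j\ne j',\qquad\sum_j\nu(I_j)\ge\nu(X_\tau)/4.$$
Let $U_j$ and $U_j^+$ be the closed $\rho$-neighborhoods of $I_j$ of radii $\delta/3$ and $\delta$. The sets $U_j$ are disjoint. Since $U_j^+\subset D(z_j,r)$ and $z_j$ is $\tau$-light,
$$\nu(I_j)\le\nu(U_j^+)\le\tau^{-2}.\tag{7}$$
By Lemma 7(a), the local norm at any point of $U_j^+$ is within a factor $2$ of $\|\cdot\|_{z_j}$.

*Step 3: Hiding one bit in each cluster.* Work in the norm $\|\cdot\|_{z_j}$ and put $h=\delta/400$. Take the indicator of the $4h$-neighborhood of $I_j$. Convolve it with a smooth probability density supported in the $h$-ball, and then twice with the uniform distribution on that ball. The result $\chi_j$ is smooth, takes values in $[0,1]$, and equals $1$ near $I_j$. Its support lies within distance $7h<\delta/48$ of $I_j$, and hence in $U_j$ by Lemma 7(b).

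For $\|v\|_{z_j}\le2h$, the $h$-ball and its translate by $v$ share a ball of radius $h-\|v\|_{z_j}/2$. The uniform distributions on them are thus within total variation distance $d\|v\|_{z_j}/(2h)$. Applying this to each uniform convolution gives
$$|\partial_v\chi_j|\le(d/h)\|v\|_{z_j},\qquad|\partial_v^2\chi_j|\le(d/h)^2\|v\|_{z_j}^2.$$

Choose a unit vector $v_j$ and a linear functional $\lambda_j$ of dual norm $1$ with $\lambda_j(v_j)=1$. Define
$$\psi_j(\theta)=\kappa\tau\,\chi_j(\theta)\,\lambda_j(\theta-z_j),\qquad\kappa=h^2/(384d^4).$$
On $U_j$ we have $|\lambda_j(\theta-z_j)|\le2r\le1$. Hence $|\psi_j|\le\tau/2$ and
$$|\partial_v^2\psi_j(\theta)|\le12\kappa\tau(d/h)^2\|v\|_\theta^2=\tau\|v\|_\theta^2/(32d^2).$$
Moreover, $\partial_{v_j}\psi_j=\kappa\tau$ on $I_j$.

The supports are disjoint, so $\Phi_\sigma=\tilde V+\sum_j\sigma_j\psi_j$ is admissible for every sign vector $\sigma$. Write $q_\sigma\in\mathcal Q$ and $\theta_\sigma$ for the associated cost and maximizer. Write $\sigma^j$ for $\sigma$ with its $j$th sign flipped. Then
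$$|q_\sigma(w)-q_{\sigma^j}(w)|\le\tau\,\mathbf 1\{\theta_\sigma(w)\in U_j\}.\tag{8}$$
Indeed, $|\Phi_\sigma-\Phi_{\sigma^j}|\le\tau$ everywhere. If $\theta_\sigma(w)\notin U_j$, the two concave objectives agree near $\theta_\sigma(w)$, so this point maximizes both.

*Step 4: Two kinds of costly rounds.* Under $q_\sigma$, let $F_j$ count the rounds with
$$\theta_\sigma(w_t)\in U_j\quad\text{and}\quad\bar c_t\notin U_j^+.$$
Let $G_j$ count the rounds with
$$\bar c_t\in I_j\quad\text{and}\quad\sigma_jv_j^\dagger\big(w_t-\nabla\tilde V(\bar c_t)\big)\le0.$$

In a round of the first kind, $\rho(\bar c_t,\theta_\sigma(w_t))\ge2\delta/3$. By Lemma 9, its gap is $\Omega(\tau\delta^2/d^2)$.

In a round of the second kind, $\sigma_jv_j^\dagger(\nabla\Phi_\sigma(\bar c_t)-w_t)\ge\kappa\tau$. Put $\theta=\bar c_t+\gamma\sigma_jv_j$ with $\gamma=\kappa/(528d^2)$. By Lemma 7, $\theta\in2\mathcal C$, and $v_j$ has local norm at most $4$ at every point between $\bar c_t$ and $\theta$. The identity in Lemma 9, Taylor's theorem and (2) bound the gap from below by
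$$\gamma\kappa\tau-264d^2\tau\gamma^2=\kappa^2\tau/(1056d^2).$$

Both kinds of rounds therefore have gap $\Omega(\tau/(d^{14}\ell^8))$. Each round is counted by at most one $F_j$ and at most one $G_j$.

*Step 5: Costly rounds are frequent.* Let $\mathbb P_\sigma$ be the law of the interaction under $q_\sigma$, including the algorithm's random seed. Only the cost observations carry information about $\sigma$. The chain rule for relative entropy, (7) and (8) give
$$\mathrm{KL}(\mathbb P_\sigma\,\|\,\mathbb P_{\sigma^j})\le\frac{\tau^2}{2}\big(\nu(U_j^+)+\mathbb E_\sigma F_j\big)\le\frac12+\frac{\tau^2}2\,\mathbb E_\sigma F_j.$$
So either $\mathbb E_\sigma F_j\ge\tau^{-2}\ge\nu(I_j)$, or this divergence is at most $1$.

In the second case, fix $t$ with $\mathbb P(\bar c_t\in I_j)>0$ and condition on that event. The event is independent of the history before round $t$. The two conditional laws of $(\bar c_t,w_t)$ therefore also have divergence at most $1$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$. Apply it to the sign condition that defines $G_j$, and sum over $t$. This gives $\mathbb E_\sigma G_j+\mathbb E_{\sigma^j}G_j\ge\nu(I_j)/(2e)$.

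In both cases,
$$\mathbb E_\sigma(F_j+G_j)+\mathbb E_{\sigma^j}(F_j+G_j)\ge\nu(I_j)/(2e).$$
Average over $\sigma$ and sum over $j$. The expected number of costly rounds, averaged over $\sigma$, is at least $\nu(X_\tau)/(32e)$. Step 4 and (6) now give the required bound. ∎

### A.4 Rates and Label Shifts

**Proof of Theorem 5.** (a) Fix $q\in\mathcal Q$ and $w_0\in K$. For $x\in X$, let $w_x$ be optimal for $f(x)$, and put
$$g_x=Df(x)^\dagger(w_x-w_0),\qquad z_x=3Hx-g_x.$$
Then $\|z_x\|_2\le4H$. With $h=x'-x$,
$$\begin{aligned}\Delta(f(x'),w_x)+\Delta(f(x),w_{x'})&=(f(x')-f(x))^\dagger(w_x-w_{x'})\\&\le h^\dagger(g_x-g_{x'})+2H\|h\|_2^2\\&=h^\dagger(z_{x'}-z_x)-H\|h\|_2^2\\&\le\|z_{x'}-z_x\|_2^2/(4H).\end{aligned}$$
For $\gamma\le1$, a maximal $2H\gamma$-separated subset of $\{z_x\}$ has at most $(5/\gamma)^m$ points. For every $x'\in X$, one of the corresponding actions has gap at most $H\gamma^2$. Let $\pi$ select the best of these actions. By Cauchy–Schwarz,
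$$\mathsf S(q,\nu)\le H\gamma^2T+\sqrt{(5/\gamma)^m\,T}.$$
Take $\gamma=5T^{-1/(m+4)}$. If this exceeds $1$, use $\mathsf S(q,\nu)\le6T\le6\gamma^2T$ instead.

(b) By John's theorem, the section of $\mathcal C$ by the subspace is the image of a subset of the Euclidean unit ball of $\mathbb R^k$ under a linear map $F$ with $\|Fh\|_W\le\sqrt k\|h\|_2$. Apply (a) to $F$.

(c) Build $\tilde q=q_{\tilde V}$ from $q=0$ and $\tau=1$. For $c\in\mathcal C$ and $\theta\in2\mathcal C$, Lemma 7(a,c) and the bound $\|c-\theta\|_W\le3$ give $\min\{1,\rho(c,\theta)\}\ge\|c-\theta\|_W/24$. By Lemma 9,
$$\Delta_{\tilde q}(c,w)=\Omega\big(\|c-\theta_{\tilde V}(w)\|_W^2/d^2\big).$$
Consider a segment of mass $Tp>0$ with action $w$. At least half of its mass lies at distance at least $(p/2)^{1/k}/M$ from $\theta_{\tilde V}(w)$. It therefore contributes at least
$$Tp\,\Big[\Omega\big(p^{2/k}/(dM)^2\big)+(Tp)^{-1/2}\Big]$$
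to the cost in Definition 1. If $p\ge T^{-k/(k+4)}$, then $p^{2/k}\ge T^{-2/(k+4)}$. Otherwise, $(Tp)^{-1/2}\ge T^{-2/(k+4)}$. The values of $p$ sum to $1$ over the segments, which proves (c). ∎

**Proof of Theorem 6.** We use the adversarial algorithm of Fokkema et al. (2024, Theorem 1) as the base learner. For any sequence of convex losses into $[0,1]$ that is fixed in advance, and conditionally subgaussian noise, it has regret at most $d^{7/2}\sqrt n\,\mathrm{polylog}(n,d,1/\delta)$ against every fixed action, with probability $1-\delta$. Let $B_0\sqrt n$ be this bound for losses in $[-5,5]$ and $\delta=T^{-2}$.

Run SCOPE with $B=2B_0$, keep only the levels $\tau\ge2\zeta$, and give each job the observation $u_t-\hat c_t^\dagger w_t$. If no level remains, the bound $R_T\le5T$ suffices. A run with tilt $\theta$ now sees noisy values of the convex losses
$$\theta^\dagger w+Q(w)+(\bar c_t-\hat c_t)^\dagger w,$$
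where $t$ ranges over the rounds allotted to the run.

We check that this sequence can be treated as fixed in advance. Give each run its own random seed and its own independent copy of the noise sequence. This does not change the law of the interaction. While a run is in progress, the rest of SCOPE uses only the fact that its job is unfinished. Condition on the features, the history before the run, and all randomness outside the run. The rounds that the job would receive if it stayed unfinished are then determined. If there are fewer than $n_\tau$ of them, pad the sequence with the loss $\theta^\dagger w+Q(w)$.

Hence, with probability at least $1-T^{-2}$,
$$\sum_s\Delta_Q(\theta,w_s)\le B_0\sqrt{n_\tau}+\zeta n_\tau\le\tau n_\tau.$$
This is the only property of the base learner used in Section A.2. That analysis therefore applies with $Q$ in place of $q$, with $\mathcal E_T\le\zeta T$, and with $\tau_{\min}\le2B/\sqrt T+4\zeta$. Since $dB=\tilde O(d^{9/2})$, the claimed bound follows. ∎
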